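\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cb}{\bar{\chi}^{2}}
\begin{document}

\title{\textbf{Testing the likelihood ratio order with an arbitrary number of categories}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phi-divergence statistics for comparing two treatments in the likelihood ratio order are known to be asymptotically chi-bar-squared when the number of categories is fixed and all cell counts grow. We remove both assumptions. For the statistics that measure the divergence between the two fitted tables, including the likelihood ratio and Pearson statistics, the error of the chi-bar-squared approximation is at most $C\kappa^{-1/2}\log\kappa$, where $\kappa$ is essentially the smallest expected count in the four corner cells. The bound involves neither the number of categories nor the interior cells, and it is optimal up to the logarithm. We also give a necessary and sufficient condition on the margins for the error to vanish. In particular, with comparable sample sizes the test is asymptotically exact for every non-degenerate response distribution on the real line. The statistics defined as a difference of divergences are less stable: they are valid with $o(\sqrt{\kappa})$ categories, and this order is sharp for the power divergences other than the likelihood ratio.
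\end{abstract}

\section{Introduction}

Table \ref{tab} shows the gastric ulcer data of Doll and Pygott (1952), as used by Mart\'{\i}n, Mata and Pardo (2014a) to illustrate the comparison of two treatments. Each of 64 patients is assigned to one of four ordered levels of healing. Had the size of the crater been recorded exactly for the partly healed patients, the same trial could have produced 32 columns, 30 of them containing a single patient. This paper determines when the usual reference distribution can be used for tables of that kind.

\begin{table}[htbp]\centering
\begin{tabular}{lcccc}\hline
Level of healing & 1 & 2 & 3 & 4\\\hline
Treatment 1 & 11 & 8 & 8 & 5\\
Treatment 2 & 6 & 4 & 10 & 12\\\hline
\end{tabular}
\caption{Gastric ulcer data.\label{tab}}
\end{table}

Let $\pi_{ij}$ be the probability of category $j\in\{1,\dots,J\}$ under treatment $i\in\{1,2\}$, and let $\boldsymbol{\pi}_i=(\pi_{i1},\dots,\pi_{iJ})^T$. From independent samples of sizes $n_1$ and $n_2$ we test
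\[
H_0:\ \boldsymbol{\pi}_1=\boldsymbol{\pi}_2\qquad\text{against}\qquad
H_1:\ \pi_{1j}\pi_{2l}\ge\pi_{1l}\pi_{2j}\ \text{ for all }j<l,\quad\boldsymbol{\pi}_1\ne\boldsymbol{\pi}_2 .
\]

Dykstra, Kochar and Robertson (1995) found the chi-bar-squared limit of the likelihood ratio statistic. Mart\'{\i}n, Mata and Pardo (2014a, Theorem 2) proved that two families of phi-divergence statistics, $S_\phi$ and $T_\phi$, share this limit. They also treated several treatments (2014b) and ordered binomial proportions (2014c). These results keep the dimension fixed, let every expected count tend to infinity, and give no rate. At the opposite extreme of data without ties, Groeneboom and Pyke (1983) obtained a normal limit for a statistic of Pearson type; see also Behnen (1975). Cone-constrained tests in growing dimension have been studied for Gaussian observations by Goldstein, Nourdin and Peccati (2017) and Han, Sen and Shen (2022). We know of no result that covers arbitrary patterns of ties.

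We give three results for arbitrary margins. Theorem \ref{ThRate} is a finite-sample bound for $S_\phi$, in relative as well as absolute error, that depends only on the corner cells. Theorem \ref{ThIff} characterizes the sequences of margins for which the approximation is valid. It contains both the fixed table and the case without ties. Theorem \ref{ThT} shows that the two families, equivalent for fixed $J$, separate in sparse tables, and it locates the order of $J$ at which this happens.

Section \ref{SecModel} describes the model through a concave majorant, and Section \ref{SecStat} expresses the statistics in those terms. The theorems are in Section \ref{SecMain} and their applications in Section \ref{SecEx}. The Appendix contains the auxiliary results and the longer proofs.

\section{Concave majorant modeling\label{SecModel}}

Let $N_{ij}$ be the cell counts. Empty columns are deleted, and $J\ge2$ denotes the number that remain. Put
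\[
m_j=N_{1j}+N_{2j},\quad M_j=m_1+\dots+m_j,\quad n=n_1+n_2,\quad p=n_1/n,\quad q=n_2/n .
\]
Under $H_0$ and given the margins, the table is generated as follows. A uniformly chosen set of $n_1$ of the positions $1,\dots,n$ receives label 1, the other positions receive label 2, and column $j$ consists of the positions $M_{j-1}+1,\dots,M_j$. Probabilities refer to this conditional law, except in Section \ref{SecEx}, where we average over the margins.

We use the time scale
\[
t_j=pqM_j,\qquad\tau=pqn,\qquad\Gamma=\{t_1,\dots,t_{J-1}\},\qquad t^*=\min(t,\tau-t).
\]
Up to a factor of at most 2, $t_j^*$ is the smallest expected count of the $2\times2$ table obtained by dichotomizing the response after category $j$. Let $\mathcal K=\{\lfloor\log_2t^*\rfloor:t\in\Gamma\}$. The margins will enter our results through
\[
\kappa=\min_{t\in\Gamma}t^*=pq\min(m_1,m_J),\qquad d=\mathrm{card}(\mathcal K),\qquad d_0=\mathrm{card}\{k\in\mathcal K:k<0\}.
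\]
Thus $\kappa$ measures the corner cells, $d$ counts the dyadic scales occupied by the $t_j^*$, and $d_0$ counts those below 1.

For $D\subset\Gamma$ and a function $y$ on $D$, let $\widehat y_D$ be the least concave majorant on $[0,\tau]$ of the points $(0,0)$, $(\tau,0)$ and $(t,y(t))$, $t\in D$. Define
\[
U(t_j)=N_{11}+\dots+N_{1j}-pM_j,
\]
and let $a_j$ be the slope of $\widehat U_\Gamma$ on $(t_{j-1},t_j)$. The fitted counts under $H_0$ are $\widehat\mu_{ij}=n_im_j/n$. Under the order restriction, the maximum likelihood fit of $N_{1j}/m_j$ is its non-increasing regression with weights $m_j$ (Dykstra et al., 1995). That regression is the slope of the concave majorant of the cumulative sums (Robertson, Wright and Dykstra, 1988, Section 1.2), so the restricted fitted counts are
\begin{equation}\label{fit}
\widetilde\mu_{1j}=\widehat\mu_{1j}(1+qa_j),\qquad\widetilde\mu_{2j}=\widehat\mu_{2j}(1-pa_j).
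\end{equation}
Exchanging the rows and reversing the columns replaces $U(t)$ by $U(\tau-t)$ and leaves the problem unchanged. We therefore assume $p\le1/2$ in the proofs unless stated otherwise.

\section{Phi-divergence test-statistics\label{SecStat}}

Let $\phi$ be a finite convex function on $(0,\infty)$, three times continuously differentiable near 1, with $\phi(1)=\phi'(1)=0$ and normalized by $\phi''(1)=1$. Put $\phi(0)=\lim_{x\downarrow0}\phi(x)\in(0,\infty]$ and $0\phi(0/0)=0$. The statistics of Mart\'{\i}n et al. (2014a) are
\[
S_\phi=2\sum_{i,j}\widehat\mu_{ij}\,\phi\Big(\frac{\widetilde\mu_{ij}}{\widehat\mu_{ij}}\Big),\qquad
T_\phi=2\sum_{i,j}\Big\{\widehat\mu_{ij}\,\phi\Big(\frac{N_{ij}}{\widehat\mu_{ij}}\Big)-\widetilde\mu_{ij}\,\phi\Big(\frac{N_{ij}}{\widetilde\mu_{ij}}\Big)\Big\}.
\]
The power divergences are given by $\phi_\lambda(x)=\{x^{\lambda+1}-x-\lambda(x-1)\}/\{\lambda(\lambda+1)\}$, extended by continuity in $\lambda$. They satisfy $\phi_\lambda(0)<\infty$ exactly when $\lambda>-1$. The Pearson statistic is $S_{\phi_1}$. The likelihood ratio statistic is $G^2=T_{\phi_0}$. It also equals $S_{\phi_0}$, because observed and fitted row totals agree on each linear piece of $\widehat U_\Gamma$.

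Below, $c$ and $C$ are positive constants that depend at most on $\phi$ unless stated otherwise, and they may change from line to line. Put
\[
h(a)=2\Big\{\frac{\phi(1+qa)}{q}+\frac{\phi(1-pa)}{p}\Big\},\qquad-\frac1q\le a\le\frac1p .
\]
This function is convex and, uniformly in $p$,
\begin{equation}\label{taylor}
|h(a)-a^2|\le C|a|^3\quad\text{for }|a|\le c .
\end{equation}
For $D\subset\Gamma$ define
\[
S_D=\int_0^\tau h(\widehat U_D'(t))\,dt,\qquad Q_D(y)=\int_0^\tau\widehat y_D'(t)^2\,dt .
\]
By (\ref{fit}), $S_\phi=S_\Gamma$. In general, $S_D$ is the statistic $S_\phi$ of the table whose columns are merged so that only the cuts in $D$ remain, and $S_\emptyset=0$. We write $\Gamma_A=\{t\in\Gamma:t^*\ge A\}$.

Let $B$ be a Brownian bridge on $[0,\tau]$, with covariance $s(1-t/\tau)$ for $s\le t$, and put $Q_D=Q_D(B)$. The chord slopes of $B$ over the intervals $(t_{j-1},t_j)$ are distributed as independent $\mathcal N(0,1/(pqm_j))$ variables minus their weighted mean. Hence $Q_\Gamma$ is the squared norm of the projection of a standard Gaussian vector on a polyhedral cone. The successive differences of these slopes have covariance matrix $n^{-1}\boldsymbol H(\widehat{\boldsymbol\theta})$, where $\boldsymbol H(\widehat{\boldsymbol\theta})$ is the tridiagonal matrix of Mart\'{\i}n et al. (2014a) evaluated at the proportions $m_j/n$. By Kud\^o (1963) and Shapiro (1985), $\cb=Q_\Gamma$ therefore has the law
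\[
\Pr(\cb\le x)=\sum_{j=0}^{J-1}w_j(\widehat{\boldsymbol\theta})\Pr(\chi^2_{J-1-j}\le x),
\]
with the estimated weights used in their test. Note that $\Pr(\cb>0)\ge\Pr(B(t_1)>0)=1/2$.

The next lemma indexes a concave majorant by its slopes, a device familiar from Groeneboom (1983).

\begin{lemma}\label{LemRep}
Let $g$ be $h$ or the function $a\mapsto a^2$. Among concave polygonal functions $f$ that vanish at $0$ and $\tau$ and have slopes in the domain of $g$, the integral $\int_0^\tau g(f')$ is non-decreasing in $f$. Moreover,
\begin{equation}\label{layer}
S_D=\int\Psi_D(U,a)\,h''(da),\qquad Q_D(y)=2\int\Psi_D(y,a)\,da,
\end{equation}
where $\Psi_D(y,a)=\max_{t\in D}(y(t)-at)^+$ for $a>0$ and $\Psi_D(y,a)=\max_{t\in D}(y(t)-|a|(\tau-t))^+$ for $a<0$. In particular, $Q_D(y)$ is non-decreasing in $y$, and
\begin{equation}\label{subadd}
S_D\le S_{D\cup D'}\le S_D+S_{D'},\qquad Q_D\le Q_{D\cup D'}\le Q_D+Q_{D'} .
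\end{equation}
\end{lemma}

\begin{proof}
Since $g(0)=g'(0)=0$,
\[
g(x)=\int_{a>0}(x-a)^+g''(da)+\int_{a<0}(a-x)^+g''(da),
\]
where $g''$ is a non-negative measure. By concavity, $\int(f'-a)^+=\max_t\{f(t)-at\}$ and $\int(a-f')^+=\max_t\{f(t)+a(\tau-t)\}$. Fubini's theorem gives the monotonicity in $f$. It also gives (\ref{layer}), since for $f=\widehat y_D$ the maxima are attained on $D\cup\{0,\tau\}$. Finally, $\Psi_{D\cup D'}=\max(\Psi_D,\Psi_{D'})$.
\end{proof}

\section{Asymptotic results\label{SecMain}}

For a statistic $S$, write $\Delta(S)=\sup_x|\Pr(S\le x)-\Pr(\cb\le x)|$.

\begin{theorem}\label{ThRate}
There is a constant $C$, depending only on $\phi$, such that for all $J$ and all margins with $\kappa\ge2$,
\begin{equation}\label{abs}
\Delta(S_\phi)\le C\,\frac{\log\kappa}{\sqrt\kappa}.
\end{equation}
Moreover, let $x\ge0$, $\alpha=\Pr(\cb>x)$ and $\ell=1+\log(1/\alpha)$. If $\ell\le\kappa^{1/3}$, then
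\begin{equation}\label{rel}
\Big|\frac{\Pr(S_\phi>x)}{\alpha}-1\Big|\le C\,\frac{\sqrt\ell\,(\ell+\log\kappa)}{\sqrt\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Both claims are trivial for bounded $\kappa$, so let $\kappa$ be large. Suppose $\ell\le\kappa^{1/3}$, and put
\[
\varepsilon=(\ell+\log\kappa)/\sqrt\kappa,\qquad g(s)=\{8s(\ell+\log s)\}^{1/2}.
\]
Then $\varepsilon\sqrt\ell\le C$. Couple $U$ and $B$ as in Proposition \ref{PropCoup}, with its random variable $\xi$. Let $\Omega$ be the event that $\xi\le\ell+\log\kappa$ and $B(t)\le g(t^*)$ for all $t\in\Gamma$. Applying (\ref{maxB}) with $s=2^k\kappa$, $k\ge0$, gives $\Pr(\Omega^c)\le5e^{-\ell}/\kappa\le2\alpha/\kappa$.

On $\Omega$ we have $B-R\le U\le B+R$ on $\Gamma$. Here $R(t)=C(\ell+\log t^*)$ for $t^*\ge\kappa$, and $R$ is extended linearly to vanish at $0$ and $\tau$. This function is deterministic, and $\|R'\|_2\le C\varepsilon$. By Lemma \ref{LemRep},
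\begin{equation}\label{sandwich}
Q_\Gamma(B-R)\le Q_\Gamma(U)\le Q_\Gamma(B+R)\quad\text{on }\Omega .
\end{equation}

We next compare $S_\phi$ with $Q_\Gamma(U)$. On $\Omega$ we have $U(t)\le Cg(t^*)$ for $t\in\Gamma$. If $\widehat U_\Gamma'(t)>0$, the linear piece containing $t$ ends at some $v\in\Gamma$ with $v\ge\max(t,\kappa)$, and
\[
\widehat U_\Gamma'(t)\le U(v)/v\le Cg(v)/v .
\]
Negative slopes are treated symmetrically. Since $g(s)/s$ decreases,
\[
\widehat U_\Gamma'(t)^2\le C(\ell+\log s)/s,\qquad s=\max(t^*,\kappa).
\]
Thus all slopes are in the range of (\ref{taylor}), and $\int(\widehat U_\Gamma')^4\le C\varepsilon^2$. The Cauchy--Schwarz inequality gives $|S_\phi-Q_\Gamma(U)|\le C\varepsilon\,Q_\Gamma(U)^{1/2}$. Hence
\[
|S_\phi^{1/2}-Q_\Gamma(U)^{1/2}|\le C\varepsilon\quad\text{on }\Omega .
\]
Also, $S_\phi=0$ whenever $Q_\Gamma(U)=0$. Together with (\ref{sandwich}), this yields
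\[
\alpha_--2\alpha/\kappa\le\Pr(S_\phi>x)\le\alpha_++2\alpha/\kappa,\qquad
\alpha_\pm=\Pr\big(Q_\Gamma(B\pm R)^{1/2}>(\sqrt x\mp C\varepsilon)^+\big).
\]
By Lemma \ref{LemGauss}(a) and (b), $\{1+\log(1/\alpha_\pm)\}^{1/2}$ differs from $\sqrt\ell$ by at most $C\varepsilon$. Therefore $|\log(\alpha_\pm/\alpha)|\le C\varepsilon\sqrt\ell$, which proves (\ref{rel}).

Since $\alpha\ell^{3/2}$ is bounded, (\ref{rel}) gives the bound in (\ref{abs}) for all $x$ with $\ell\le\kappa^{1/3}$. For larger $x$, both tails are at most $C\exp(-\kappa^{1/3})$, by monotonicity and (\ref{rel}) at $\ell=\kappa^{1/3}$.
\end{proof}

The exponent $1/2$ in (\ref{abs}) cannot be improved. Take $J=2$ and $n_1=n_2=m_1=m_2=m$, so that $\kappa=m/4$. By the central limit theorem, $\Pr(0<U(t_1)\le\sqrt m)\ge c$ for large $m$, and $U(t_1)$ has at most $\sqrt m+1$ possible values in this range. So $S_\phi$ has an atom of mass at least $c/\sqrt\kappa$ at a positive point, whereas $\cb$ has no such atom.

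Large corner counts are sufficient but not necessary, because small ones can be masked by a large number of occupied scales. The exact condition is the following.

\begin{theorem}\label{ThIff}
Let $\phi(0)<\infty$, and consider any sequence of margins with $n_1,n_2\to\infty$. Then $\Delta(S_\phi)\to0$ if and only if
\begin{equation}\label{cond}
L=\frac{d_0+(1+\kappa)^{-1/2}}{\sqrt d}\longrightarrow0 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{PfIff}. Condition (\ref{cond}) does not involve $\phi$. For the other family, the choice of $\phi$ matters.

\begin{theorem}\label{ThT}
Let $\phi(0)<\infty$.

(a) Suppose that $\phi(x)=O(x^2)$ as $x\to\infty$, or that $n_1/n_2$ stays bounded away from $0$ and $\infty$. If $J^2/\kappa\to0$, then $T_\phi-G^2=O_P(J/\sqrt\kappa)$ and $\Delta(T_\phi)\to0$.

(b) Let $\lambda>-1$, $\lambda\ne0$ and $b>0$. There is a sequence of margins with $n_1/n_2\in\{1/2,2\}$, $\kappa\to\infty$ and $J^2/\kappa\to b$, along which $\liminf\Pr(T_{\phi_\lambda}<0)>0$. In particular, $\Delta(T_{\phi_\lambda})$ does not tend to zero.
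\end{theorem}

The proof is in Appendix \ref{PfT}. For $\lambda\le-1$, an empty cell already prevents $T_{\phi_\lambda}$ from having a finite value. Thus $G^2$ is the only statistic $T_{\phi_\lambda}$ for which $\kappa\to\infty$ suffices.

If $J$ and a positive probability vector are fixed, then $\kappa\to\infty$ in probability, the estimated weights converge, and only the values of $\phi$ near 1 matter. Theorems \ref{ThRate} and \ref{ThT}(a) then give back Theorem 2 of Mart\'{\i}n et al. (2014a) for every $\phi$ considered here.

\section{Examples\label{SecEx}}

In Table \ref{tab}, $\kappa=17/4$. Splitting the two middle columns into 30 columns of one patient changes the weights of $\cb$, but it changes neither $\kappa$ nor the bounds of Theorem \ref{ThRate}. In contrast, the column totals $(1,m,m)$ with $p$ fixed and $m\to\infty$ violate (\ref{cond}), so a single small column at one end can invalidate the approximation.

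We now turn to unconditional statements. For $0<\alpha<1/2$, the \emph{chi-bar test} rejects $H_0$ when $S_\phi$ exceeds the upper $\alpha$ point of $\cb$. It does not reject if only one category is observed.

\begin{corollary}
Let $\boldsymbol\pi_1=\boldsymbol\pi_2=(\pi_1,\dots,\pi_J)^T$, and suppose that $\kappa_0=(n_1n_2/n)\min(\pi_1,\pi_J)\ge4$. Then the rejection probability of the chi-bar test differs from $\alpha$ by at most $C\kappa_0^{-1/2}\log\kappa_0$, whatever $J$ and $\pi_2,\dots,\pi_{J-1}$ may be.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, with probability at least $1-2/\kappa_0$ both extreme columns contain at least half of their expected totals. In that case $\kappa\ge\kappa_0/2$, and (\ref{abs}) applies.
\end{proof}

\begin{corollary}
Let both samples come from a fixed non-degenerate distribution $F$ on the real line, and form one column for each distinct observed value. Let $\phi(0)<\infty$ and $n_1,n_2\to\infty$.

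(a) If $n_1/n_2$ stays bounded away from $0$ and $\infty$, the rejection probability of the chi-bar test tends to $\alpha$.

(b) If $F$ is continuous, then $\Delta(S_\phi)\to0$ if and only if $\log(n_1/n_2)=o(\sqrt{\log n})$.

(c) With no condition on $F$ or $n_1/n_2$, the rejection probability tends to $\alpha$ if $S_\phi$ is compared with the upper $\alpha$ point of $Q_{\Gamma_1}$. This amounts to computing the weights after merging end columns until $\kappa\ge1$.
\end{corollary}

\begin{proof}
If both ends of the support of $F$ are atoms, then $\kappa\to\infty$ in probability, and (a) and (c) follow from Theorem \ref{ThRate}. Otherwise $\min(F,1-F)$ takes arbitrarily small positive values. For any $k$ we can then fix $k$ points at which these values decrease by factors larger than 4. Since $\tau\to\infty$, the law of large numbers shows that the corresponding cuts eventually belong to $\Gamma_1$ and occupy $k$ different scales. Thus $d-d_0\to\infty$ in probability.

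In (a), $\kappa\ge pq$ keeps $d_0$ bounded, so $L\to0$ in probability and Theorem \ref{ThIff} applies. In (c), Theorem \ref{ThIff} applies to the merged table, which has no negative scales. By (\ref{subadd}) and Lemma \ref{LemEnds}, $S_\phi-S_{\Gamma_1}=O_P(1)$, and this difference is negligible by Lemma \ref{LemGauss}(d) for the merged table.

In (b), all $m_j$ equal 1. Hence $d=\log_2n+O(1)$ and $d_0=|\log_2(n_1/n_2)|+O(1)$, and (\ref{cond}) is the stated condition.
\end{proof}

\section{Concluding remark}

For $S_\phi$, the validity of the chi-bar-squared law is decided by the tails of the pooled sample, and there is no need to merge sparse interior categories. For $T_\phi$, sparse interior categories do matter, which is a reason to prefer $S_\phi$ when the response is finely recorded. We have not determined whether the logarithm in (\ref{abs}) can be removed. We have not evaluated the constants either, so the bounds give no numerical guarantee for a table as small as Table \ref{tab}.

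\appendix
\section{Appendix}

The first two results adapt the dyadic construction of Koml\'os, Major and Tusn\'ady (1975); see also Bretagnolle and Massart (1989). The improvement near the endpoints follows the idea of Mason and van Zwet (1987). Couplings of random walk bridges appear in Chatterjee (2012) and Dimitrov and Wu (2021). We give proofs because we need constants that are uniform as $p\to0$. Write $\bar\Phi$ for the standard normal tail function.

\subsection{Lemma\label{LemQuant}}

Let $Y$ be a centered sum of independent Bernoulli variables, with variance $s^2$. If $\Pr(Y>y)\le\bar\Phi(z)\le\Pr(Y\ge y)$, then $|y-sz|\le C(1+z^2)$.\medskip

\begin{proof}
By symmetry assume $y\ge0$. The case $s=0$ is trivial. Put $x=y/s$, and let $c_0$ be a small absolute constant.

Suppose first that $1+x\le c_0s$. We use Cram\'er's change of measure. The function $\psi(u)=\log\E e^{uY}$ satisfies $|\psi'''|\le\psi''$, so $\psi''(u)=s^2e^{O(u)}$. Hence $\psi'(u)=y$ has a solution $u=(x/s)\{1+O(x/s)\}$, and
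\[
\psi(u)-uy=-x^2/2+O(x^3/s),\qquad v:=u\sqrt{\psi''(u)}=x+O(x^2/s).
\]
Under the measure tilted by $e^{uY}$, $Y-y$ is a centered Bernoulli sum with variance $\psi''(u)$. By the Berry--Esseen theorem, both $\Pr(Y>y)$ and $\Pr(Y\ge y)$ equal
\[
e^{\psi(u)-uy}\{e^{v^2/2}\bar\Phi(v)+O(1/s)\}.
\]
On $[0,\infty)$ the function $e^{v^2/2}\bar\Phi(v)$ is of exact order $1/(1+v)$ and has a bounded logarithmic derivative. Therefore
\[
|\log\bar\Phi(z)-\log\bar\Phi(x)|\le C(1+x^3)/s .
\]
The derivative of $-\log\bar\Phi$ is at least $c(1+x)$ on $[(x-1)/2,\infty)$. For small $c_0$ it follows that $|z-x|\le C(1+x^2)/s\le(1+x)/2$. Thus $x\le2z+1$, and the claim follows.

If $1+x>c_0s$, then $s^2\le C(1+y)$. Bernstein's inequality gives
\[
e^{-C(1+z^2)}\le\bar\Phi(z)\le\exp\{-cy^2/(1+y)\}.
\]
Hence $y\le C(1+z^2)$ and $s\le C(1+|z|)$, which again proves the claim.
\end{proof}

\subsection{Proposition\label{PropCoup}}

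For any margins, $U$ and $B$ can be constructed on one probability space, together with a variable $\xi\ge0$ satisfying $\Pr(\xi>y)\le e^{-y}$ for $y\ge0$, so that
\[
|U(t)-B(t)|\le C\{\xi+\log(2+t^*)\}\quad\text{for all }t\in\Gamma .
\]
The constant is absolute.\medskip

\begin{proof}
\textit{Construction.} Start with the interval $(0,n]$. Split each interval $I$ with $p|I|>1$ into two children of lengths $\lfloor|I|/2\rfloor$ and $\lceil|I|/2\rceil$. The left child $I'$ has relative length $\theta_I\in[1/3,2/3]$. The unsplit intervals, called leaves, satisfy $1/3<p|I|\le1$. Let $K_I$ be the number of labels 1 in $I$.

For each split interval take a standard normal variable $Z_I$. For each leaf $F$ take a standard Brownian bridge $b_F$ and put $Z_F=\sup|b_F|$. All these variables are independent, and all satisfy $\E e^{Z^2/4}\le2$. Given $K_I$, generate $K_{I'}$ from its hypergeometric law by the quantile transform of $Z_I$. Within each leaf, arrange the labels uniformly. This produces a uniform labeling.

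Let $\Lambda_I$ be the tent function supported on $I$, equal to 1 at the splitting point. The interpolated centered count of labels 1 is
\[
\sum_IY_I\Lambda_I+\text{(leaf terms)},\qquad Y_I=K_{I'}-\theta_IK_I,
\]
where the term of a leaf $F$ is supported on $F$ and bounded by $K_F$. L\'evy's construction gives a bridge $x\mapsto B(pqx)$ as
\[
\sum_I\sigma_IZ_I\Lambda_I+\text{(leaf terms)},\qquad\sigma_I^2=pq\,\theta_I(1-\theta_I)|I|,
\]
where the term of $F$ is a rescaled copy of $b_F$, bounded by $Z_F$. Let $\mathcal D(x)$, $0\le x\le n$, be the difference of these two functions.

\textit{Error at one interval.} A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). So Lemma \ref{LemQuant} gives
\begin{equation}\label{node}
|Y_I-s_IZ_I|\le C(1+Z_I^2),\qquad s_I^2=\theta_I(1-\theta_I)\frac{|I|^2}{|I|-1}\,r_I(1-r_I),
\end{equation}
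where $r_I=K_I/|I|$. Put $\eta_I=|\sqrt{K_I}-\sqrt{p|I|}|$. Since $p\le1/2$, we have $|\sqrt{r(1-r)}-\sqrt{pq}|\le3|\sqrt r-\sqrt p|$ for $0\le r\le1$. Therefore $|s_I-\sigma_I|\le C(1+\eta_I)$ and
\[
|Y_I-\sigma_IZ_I|\le C(1+Z_I^2+\eta_I^2).
\]
For a leaf, $K_F+Z_F\le C(1+Z_F^2+\eta_F^2)$ as well.

Let $H$ be either child of $I$, with relative length $\theta$. Then $s_I^2\le\theta K_I$, so (\ref{node}) gives $|K_H-\theta K_I|\le\sqrt{\theta K_I}\,|Z_I|+C(1+Z_I^2)$. It follows that $|\sqrt{K_H}-\sqrt{\theta K_I}|\le C(1+|Z_I|)$, and hence $\eta_H\le\sqrt\theta\,\eta_I+C(1+|Z_I|)$. At the root $\eta=0$. Iteration and the Cauchy--Schwarz inequality yield
\[
\eta_I^2\le C\sum_{H\supsetneq I}(|I|/|H|)^{1/2}(1+Z_H^2).
\]

\textit{Summation.} For a leaf $F$, put $x_F=\sup_{x\in F}\min(x,n-x)$, so that $x_F\ge|F|/2$. On $F$, only the tents of its ancestors are non-zero, and they satisfy $\Lambda_I\le\min(1,3x_F/|I|)$. Inserting the preceding bounds and summing geometric series,
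\[
\sup_F|\mathcal D|\le C\sum_{H\supseteq F}\omega_H(1+Z_H^2),\qquad\omega_H=\min\{1,(x_F/|H|)^{1/2}\}.
\]
Here $\sum_{H\supseteq F}\omega_H\le C\log(2+px_F)$. Put $V_F=\frac14\sum_{H\supseteq F}\omega_HZ_H^2$. By independence and Jensen's inequality,
\[
\E e^{V_F}\le2^{\sum\omega_H}\le(2+px_F)^{C_1}.
\]
At most $6y$ leaves have $px_F\le y$, so $\sum_F(2+px_F)^{-C_2}\le1$ for an absolute constant $C_2$. By Markov's inequality, the variable
\[
\xi=\max_F\{V_F-(C_1+C_2)\log(2+px_F)\}^+
\]
has the required tail. Finally, if $x\in F$ and $t=pqx$, then $px_F\le2t^*+1$.
\end{proof}

\subsection{Lemma\label{LemGauss}}

Put $\gamma(u)=\{1+\log(1/u)\}^{1/2}$ for $0<u\le1$. For $D\subset\Gamma$, let $d(D)$ be the number of values of $\lfloor\log_2t^*\rfloor$, $t\in D$. The following hold with absolute constants.

(a) Let $R$ be continuous and piecewise smooth, with $R(0)=R(\tau)=0$. If $\Pr(B\in\mathcal A)>0$, then
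\[
|\gamma(\Pr(B+R\in\mathcal A))-\gamma(\Pr(B\in\mathcal A))|\le\|R'\|_2 .
\]

(b) On $(0,\infty)$, $Q_\Gamma^{1/2}$ has a density bounded by $C$. The map $z\mapsto\gamma(\Pr(Q_\Gamma^{1/2}>z))$ is $C$-Lipschitz on $[0,\infty)$.

(c) We have $c\,d(D)\le\E Q_D\le C\,d(D)$ and $\mathrm{Var}(Q_D)\le4\E Q_D$. For every $A>0$,
\begin{equation}\label{gap}
\E Q_\Gamma-\E Q_{\Gamma_A}\ge c\,\mathrm{card}\{k\in\mathcal K:2^k\le cA\}.
\end{equation}

(d) For all $x$ and all $u\ge0$, $\Pr(x\le Q_\Gamma\le x+u\sqrt d)\le C(u+1/d)$.\medskip

\begin{proof}
(a) This is the usual change of measure for a shifted boundary. Write $\Pr(B\in\mathcal A)=e^{-a^2}$ and $b^2=\|R'\|_2^2/2$, with $a,b\ge0$. The Cameron--Martin formula and H\"older's inequality give, for $r>1$,
\[
\Pr(B+R\in\mathcal A)\le\exp\{-a^2(1-1/r)+(r-1)b^2\}.
\]
If $a>b>0$, the choice $r=a/b$ gives $e^{-(a-b)^2}$. So the shift lowers the square root of minus the log-probability by at most $b$. The opposite shift gives the reverse inequality, and $a\mapsto(1+a^2)^{1/2}$ is 1-Lipschitz.

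(b) Both claims follow from $f\le C\bar F\gamma(\bar F)$, where $f$ and $\bar F$ are the density and tail function of $Q_\Gamma^{1/2}$ on $(0,\infty)$. The function $u\gamma(u)$ is concave, so it suffices to prove this inequality for each $\chi_k$ law, $k\ge1$. Its mode is $z_0=\sqrt{k-1}$, and for $z>z_0$,
\[
z-z_0\le-(\log f)'(z)\le2(z-z_0).
\]
The upper bound gives $\bar F(z)\ge cf(z)/(1+z-z_0)$. The lower bound gives $\bar F(z)\le e^{-(z-z_0)^2/2}$. Together they prove the inequality for $z\ge z_0$. For $z<z_0$, $f(z)\le f(z_0)\le C\bar F(z_0)\le C\bar F(z)$.

(c) Write
\begin{equation}\label{BM}
B(t)=(1-t/\tau)W(u),\qquad u=t/(1-t/\tau),
\end{equation}
with $W$ a Brownian motion. For $t\le\tau/2$ we have $t\le u\le2t$. The reflection principle and time reversal give
\begin{equation}\label{maxB}
\Pr\Big(\max_{t^*\le2s}B(t)>y\Big)\le2e^{-y^2/(8s)},\qquad y>0 .
\end{equation}
Suppose that $s\le t^*<2s$ on $D$, and let $\zeta$ be the maximum in (\ref{maxB}). Then $\widehat B_D(t)\le\zeta\min(1,t^*/s)$, so Lemma \ref{LemRep} gives $\E Q_D\le2\E\zeta^2/s\le C$. Subadditivity now gives $\E Q_D\le Cd(D)$ for every $D$.

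The squared norm of the projection on a convex cone has gradient equal to twice the projection. So the variance bound is the Gaussian Poincar\'e inequality, as in Amelunxen et al. (2014).

For (\ref{gap}), let $k\in\mathcal K$ and $s=2^k$, and choose $t\in\Gamma$ with $s\le t^*<2s$. Consider the values $a$ with $(2s)^{-1/2}<|a|\le s^{-1/2}$, taken positive if $t\le\tau/2$ and negative otherwise. Since $\mathrm{Var}\,B(t)\ge s/2$ and $|a|t^*\le2\sqrt s$,
\[
\E\Psi_\Gamma(B,a)\ge\E(B(t)-|a|t^*)^+\ge c_1\sqrt s .
\]
On the other hand, (\ref{BM}), time reversal and scaling give
\[
\E\Psi_{\Gamma_A}(B,a)\le|a|^{-1}\,\E\sup_{u\ge a^2A}(W(u)-u)^+ .
\]
The last expectation tends to zero as $a^2A\to\infty$, by dominated convergence. Thus the right side is at most $c_1\sqrt s/2$ when $s\le cA$. These intervals of values of $a$ are disjoint and have lengths $(1-2^{-1/2})s^{-1/2}$, and $\Psi_\Gamma\ge\Psi_{\Gamma_A}$ everywhere. So (\ref{layer}) gives (\ref{gap}). Letting $A\to\infty$, with $D$ in place of $\Gamma$, gives $\E Q_D\ge c\,d(D)$.

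(d) By (c) and Chebyshev's inequality, $\Pr(Q_\Gamma\le cd)\le C/d$. By (b), the density of $Q_\Gamma$ on $(cd,\infty)$ is at most $C/\sqrt d$.
\end{proof}

\subsection{Lemma\label{LemEnds}}

Let $\phi(0)<\infty$. There is a random variable $V$, whose laws are tight over all margins, such that $S_{\Gamma\setminus\Gamma_A}\le AV$ for every $A>0$.\medskip

\begin{proof}
Put $\zeta=\max\{1,\max_{t\in\Gamma}U(t)/t\}$, so that $\zeta\le1/p$. The proportion of labels 1 among the first $M$ positions is a non-negative reverse martingale in $M$, with mean $p$. Its maximal inequality gives $\Pr(\zeta>x)\le2/x$ for $x\ge1$.

We always have $U(t)\le(\tau-t)/q$. Hence, on $\Gamma\setminus\Gamma_A$, $U$ lies below the concave function $\min\{\zeta t,\,2\zeta A,\,(\tau-t)/q\}$. By Lemma \ref{LemRep},
\[
S_{\Gamma\setminus\Gamma_A}\le2A\{h(\zeta)+\zeta h(-1/q)\}.
\]
Convexity gives $h(\zeta)\le4\phi(1+\zeta)+2\zeta\phi(0)$ and $h(-1/q)\le4\phi(0)+4\phi(2)$. These bounds do not depend on $p$.
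\end{proof}

\subsection{Proof of Theorem \ref{ThIff}\label{PfIff}}

We pass to subsequences whenever convenient. If $A\to\infty$, Theorem \ref{ThRate} applied to the merged table gives
\begin{equation}\label{merged}
\sup_x|\Pr(S_{\Gamma_A}\le x)-\Pr(Q_{\Gamma_A}\le x)|\to0 .
\end{equation}
This is trivially true when $\Gamma_A$ is empty.

\textit{Sufficiency.} Let $L\to0$. If $\kappa\to\infty$, use Theorem \ref{ThRate}. If $\kappa$ is bounded, then $d\to\infty$ and $d_0=o(\sqrt d)$. Take $A=d^{1/4}$. By (\ref{subadd}) and Lemma \ref{LemEnds},
\begin{equation}\label{negl}
0\le S_\phi-S_{\Gamma_A}=o_P(\sqrt d).
\end{equation}
By (\ref{subadd}) and Lemma \ref{LemGauss}(c),
\[
\E|Q_\Gamma-Q_{\Gamma_A}|\le C(d_0+1+\log_2A)=o(\sqrt d).
\]
Together with (\ref{merged}), these estimates give, for each $u>0$ and uniformly in $x$,
\[
\Pr(Q_\Gamma\le x-u\sqrt d)-o(1)\le\Pr(S_\phi\le x)\le\Pr(Q_\Gamma\le x+u\sqrt d)+o(1).
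\]
Lemma \ref{LemGauss}(d) shows that $\Delta(S_\phi)\to0$.

\textit{Necessity.} Suppose that $\Delta(S_\phi)\to0$ while $L$ stays bounded away from zero. Then $\kappa$ is bounded. In the rest of this proof, constants may depend on the sequence. Along a subsequence, one of three cases occurs:
\begin{enumerate}
\item[(i)] $d\to\infty$;
\item[(ii)] $d$ is constant, and each of the ordered elements of $\mathcal K$ tends to $+\infty$ or $-\infty$;
\item[(iii)] $d$ is constant, at least one element of $\mathcal K$ is constant, and each of the others is constant or tends to $+\infty$ or $-\infty$.
\end{enumerate}

\textit{Cases (i) and (ii).} In both cases $d_0\ge c\sqrt d$ eventually. In case (i), take $A=d^{1/4}$. In case (ii), take $A\to\infty$ so slowly that $\Gamma_A=\Gamma_1$; then $t^*\to0$ uniformly on $\Gamma\setminus\Gamma_A$. Lemma \ref{LemEnds} gives (\ref{negl}) in either case.

Let $\delta=\E Q_\Gamma$. The variables $(Q_\Gamma-\delta)/\sqrt d$ are centered and have bounded variance, so along a subsequence they converge to a centered law. By $\Delta(S_\phi)\to0$, (\ref{negl}) and (\ref{merged}), the variables $(Q_{\Gamma_A}-\delta)/\sqrt d$ converge to the same law. Being tight with bounded variance, they are bounded in $L^2$, so their means tend to zero. But (\ref{gap}) gives $\delta-\E Q_{\Gamma_A}\ge cd_0\ge c\sqrt d$, a contradiction.

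\textit{Case (iii).} We show that $S_\phi$ has an asymptotic atom away from zero. Partition $\Gamma$ into $D_-$, $D_\circ$ and $D_+$, where $t^*\to0$ uniformly on $D_-$, $t^*\to\infty$ uniformly on $D_+$, and $1/A\le t^*\le A$ on $D_\circ\ne\emptyset$ for a fixed $A\ge1$. By (\ref{subadd}) and Lemma \ref{LemEnds},
\begin{equation}\label{drop}
S_\phi=S_{D_\circ\cup D_+}+o_P(1).
\end{equation}

Let $\mathcal Z$ consist of the first $z$ and the last $z$ positions, where $z=\lfloor A/(pq)\rfloor$. Then $pz\le2A$, and $z/n\to0$ because $\tau\to\infty$. We define a point $t\in D_\circ$, an integer $k$ and an event $\mathcal E$ as follows.
\begin{itemize}
\item If $D_\circ$ has a point $t>\tau/2$, put $k=0$, and let $\mathcal E$ be the event that $\mathcal Z$ contains no label 1. On $\mathcal E$, $U(t)=t^*/q\ge1/A$.
\item Otherwise, let $t=pqM$ be the smallest point of $D_\circ$, and put $k=\min(M,\lceil pM\rceil+1)\le2A+2$. Let $\mathcal E$ be the event that $\mathcal Z$ contains exactly $k$ labels 1, all among the first $M$ positions. On $\mathcal E$, $U(t)=k-pM\ge1/2$.
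\end{itemize}
On $\mathcal E$, the values of $U$ on $D_\circ$ are deterministic, so $S_{D_\circ}$ equals a number $x_n$. We have $x_n\ge S_{\{t\}}\ge t^*h(\pm U(t)/t^*)$ for the appropriate sign, and $U(t)/t^*\ge1/(2A^2)$. By (\ref{taylor}) and convexity, $x_n\ge c$.

Reveal the labels of $\mathcal Z$ one at a time, following a pattern allowed by $\mathcal E$. For large $n$, the conditional probability of label 1 is always between $p/2$ and $6p/5$. Since $1-6p/5\ge e^{-2p}$, each pattern has probability at least $(p/2)^ke^{-8A}$. When $k\ge1$, there are $\binom Mk\ge(M/k)^k$ patterns, and $pM\ge1/A$. Hence $\Pr(\mathcal E)\ge c$.

We claim that
\begin{equation}\label{below}
\liminf\Pr(U\le0\text{ on }D_+\mid\mathcal E)>0 .
\end{equation}
Divide $D_+$ into at most $2d$ groups, according to dyadic scale and side of $\tau/2$. By (\ref{BM}) and scaling, the event that $B(v)\le-\sqrt{v^*}$ for all $v$ in one group has probability at least $\Pr(\max_{1\le u\le4}W(u)\le-3)>0$. The covariances of $B$ are non-negative, so Slepian's inequality bounds the probability of the intersection of these events below by the product of their probabilities. Proposition \ref{PropCoup} now shows that
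\begin{equation}\label{deep}
\liminf\Pr\big(U(v)\le-\tfrac12\sqrt{v^*}\text{ for all }v\in D_+\big)>0 .
\end{equation}

Given a uniform labeling, let $K$ be its number of labels 1 in $\mathcal Z$, so that $\E K\le4A$. Overwrite $\mathcal Z$ with a pattern chosen uniformly from those allowed by $\mathcal E$. Then restore the total $n_1$ by changing $|K-k|$ uniformly chosen labels of the appropriate type outside $\mathcal Z$. By symmetry, the new labeling has the conditional law given $\mathcal E$. The operation changes $U$ by at most $2(K+k)=O_P(1)$, so (\ref{deep}) implies (\ref{below}).

If $U\le0$ on $D_+$, then $S_{D_+}=0$, and $S_{D_\circ\cup D_+}=S_{D_\circ}$ by (\ref{subadd}). From (\ref{drop}), (\ref{below}) and $\Pr(\mathcal E)\ge c$, we obtain
\[
\liminf\Pr(|S_\phi-x_n|\le\varepsilon)\ge c\quad\text{for every }\varepsilon>0,
\]
with $c$ independent of $\varepsilon$. Since $x_n$ is bounded away from zero, Lemma \ref{LemGauss}(b) gives $\Pr(|\cb-x_n|\le\varepsilon)\le C\varepsilon$ for small $\varepsilon$. This contradicts $\Delta(S_\phi)\to0$.\ \rule{0.5em}{0.5em}

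\subsection{Proof of Theorem \ref{ThT}\label{PfT}}

In this proof we do not assume $p\le1/2$.

(a) Put $\omega=\max_j|a_j|$. The first slope is $\max_{t\in\Gamma}U(t)^+/t$. The sequence $U(t_j)/t_j$ is a reverse martingale, and $\mathrm{Var}\,U(t_1)\le t_1$. Doob's inequality and the symmetric argument for the last slope give $\E\omega^2\le8/\kappa$. So we may work on the event $\omega\le1/2$.

Let $\rho(x)=\phi(x)-x\phi'(x)+x-1$, with $\phi'$ the right derivative, and put $\rho(0)=\phi(0)-1$. Differentiating $u\phi(N_{ij}/u)$ in $u$, and doing the same for $\phi_0$, we find
\begin{equation}\label{TG}
T_\phi-G^2=-2\sum_{i,j}\int_{\widehat\mu_{ij}}^{\widetilde\mu_{ij}}\rho(N_{ij}/u)\,du .
\end{equation}
We have $\rho(1)=\rho'(1)=0$. Also, $\rho$ is locally bounded on $[0,\infty)$, because $\phi(x)-\phi(0)\le x\phi'(x)\le\phi(2x)-\phi(x)$. If $\phi(x)=O(x^2)$, it follows that $|\rho(x)|\le C(x-1)^2$ on $[0,\infty)$. Under the other hypothesis, the same bound holds on the bounded range $0\le x\le2/\min(p,q)$ that occurs in (\ref{TG}), with $C$ depending also on the bounds for $n_1/n_2$.

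By (\ref{fit}), the contribution of cell $(i,j)$ to (\ref{TG}) is therefore at most
\begin{equation}\label{cell}
C\omega\,\{(N_{ij}-\widehat\mu_{ij})^2+(\widetilde\mu_{ij}-\widehat\mu_{ij})^2\}/\widehat\mu_{ij}
\end{equation}
in absolute value. The hypergeometric variance formula gives
\[
\E\sum_i(N_{ij}-\widehat\mu_{ij})^2/\widehat\mu_{ij}=(n-m_j)/(n-1)\le1 .
\]
Projection on a convex cone does not increase the norm, so the sum over all cells of the second terms in (\ref{cell}) is at most that of the first terms. Hence $T_\phi-G^2=O_P(J/\sqrt\kappa)$.

Finally, $T_\phi=0$ whenever $G^2=0$. Thus $\Pr(T_\phi\le x)$ and $\Pr(G^2\le x)$ differ by at most
\[
\Pr(|T_\phi-G^2|>\varepsilon)+\Pr(G^2>0,\ |G^2-x|\le\varepsilon).
\]
By Theorem \ref{ThRate} and Lemma \ref{LemGauss}(b), this is at most $C\sqrt\varepsilon+o(1)$, uniformly in $x$. Since $\Delta(G^2)\to0$, part (a) follows.

(b) For $\phi_\lambda$ we have $\rho(x)-\rho(0)=x-x^{\lambda+1}/(\lambda+1)$. Choose $p\in\{1/3,2/3\}$ so that
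\[
\beta:=p\{\rho(1/p)-\rho(0)\}-q\{\rho(1/q)-\rho(0)\}=\frac{q^{-\lambda}-p^{-\lambda}}{\lambda+1}>0 .
\]
Take the column totals $(m,1,\dots,1,m,m)$, with $k$ columns of size 1, where $k$ is a multiple of 3 and $k^2\sim2bm/9$. Then $\kappa=2m/9$ and $J^2/\kappa\to b$. Constants may now depend on $b$.

For fixed $\varepsilon>0$, consider the event
\[
\mathcal E=\{U(t_1)\le-k,\ \ \varepsilon\sqrt m\le U(t_{J-1})\le2\varepsilon\sqrt m\}.
\]
The pair $(U(t_1),U(t_{J-1}))/\sqrt m$ has a non-degenerate normal limit, so $\liminf\Pr(\mathcal E)>0$. On $\mathcal E$, $U\le0$ at $t_1,\dots,t_{J-2}$, and $\widehat U_\Gamma$ has its only interior vertex at $t_{J-1}$. For large $m$ it follows that $G^2\le C\varepsilon^2$. It also follows that the $k$ small columns have a common slope $a$, with $c\varepsilon\le ka\le C\varepsilon$.

By (\ref{cell}), the three large columns contribute $o_P(1)$ to (\ref{TG}) on $\mathcal E$. A small column contributes $-2pqa\{\rho(1/p)-\rho(0)+o(1)\}$ if its label is 1, and $-2pqa\{\rho(0)-\rho(1/q)+o(1)\}$ if its label is 2. The proportion of labels 1 in these columns tends to $p$ in probability. Therefore, on $\mathcal E$,
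\[
T_{\phi_\lambda}=G^2-2pq\beta ka+o_P(1)\le C\varepsilon^2-c\varepsilon+o_P(1).
\]
Choosing $\varepsilon$ small proves (b).\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}
\bibitem{ALMT} Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 224--294.
\bibitem{Be} Behnen, K. (1975). The Randles--Hogg test and an alternative proposal. \emph{Communications in Statistics}, 4, 203--238.
\bibitem{BrM} Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Annals of Probability}, 17, 239--256.
\bibitem{Ch} Chatterjee, S. (2012). A new approach to strong embeddings. \emph{Probability Theory and Related Fields}, 152, 231--264.
\bibitem{DW} Dimitrov, E. and Wu, X. (2021). KMT coupling for random walk bridges. \emph{Probability Theory and Related Fields}, 179, 649--732.
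\bibitem{DP} Doll, R. and Pygott, F. (1952). Factors influencing the rate of healing of gastric ulcers. \emph{Lancet}, 259, 171--175.
\bibitem{DKR} Dykstra, R., Kochar, S. and Robertson, T. (1995). Inference for likelihood ratio ordering in the two-sample problem. \emph{Journal of the American Statistical Association}, 90, 1034--1040.
\bibitem{GNP} Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Annals of Applied Probability}, 27, 1--47.
\bibitem{Gr} Groeneboom, P. (1983). The concave majorant of Brownian motion. \emph{Annals of Probability}, 11, 1016--1027.
\bibitem{GP} Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Annals of Probability}, 11, 328--345.
\bibitem{HSS} Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Annals of Statistics}, 50, 376--406.
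\bibitem{KMT} Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 32, 111--131.
\bibitem{Ku} Kud\^o, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika}, 50, 403--418.
\bibitem{MMPa} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014a). Comparing two treatments in terms of the likelihood ratio order. arXiv:1402.6574.
\bibitem{MMPb} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014b). Phi-divergence statistics for the likelihood ratio order: an approach based on log-linear models. arXiv:1402.5384.
\bibitem{MMPc} Mart\'{\i}n, N., Mata, R. and Pardo, L. (2014c). Wald type and phi-divergence based test-statistics for isotonic binomial proportions. arXiv:1402.6717.
\bibitem{MZ} Mason, D. M. and van Zwet, W. R. (1987). A refinement of the KMT inequality for the uniform empirical process. \emph{Annals of Probability}, 15, 871--884.
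\bibitem{RWD} Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.
\bibitem{Sh} Shapiro, A. (1985). Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika}, 72, 133--144.
\bibitem{VM} Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. \emph{Theory of Probability and its Applications}, 27, 734--743.
\end{thebibliography}

\end{document}
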